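\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\fro}{\mathrm{F}}
\newcommand{\vc}{\mathrm{vec}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ast}{A_\star}
\newcommand{\Ahat}{\widehat{A}}
\newcommand{\Abar}{\bar{A}}
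\newcommand{\Hst}{\cH_\star}
\newcommand{\Hbar}{\bar{\cH}}
\newcommand{\Lbar}{\bar{\Lambda}}
\newcommand{\omhat}{\widehat{\omega}}
\newcommand{\pist}{\pi_\star}
\newcommand{\thst}{\theta_\star}
\newcommand{\Piexp}{\Pi_{\mathrm{exp}}}
\newcommand{\Cp}{C_{\mathrm{poly}}}

\title{A Short Proof of Optimal Exploration in Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How well can one control an unknown nonlinear system after exploring it for $T$ episodes? For systems that are linear in known features, \citet{wsj} showed that the excess cost can be brought down to the value of an optimal experiment design problem divided by $T$, up to a logarithmic factor. Their proof runs a regret minimizer inside a Frank--Wolfe method, which in turn runs inside three nested doubling schemes.

We give a short, self-contained proof of this guarantee using a simpler algorithm. The learner spends half of its episodes greedily seeking uncertainty in its current model, and the other half on a single design computed in that model. One matrix inequality, comparing the feature covariances of two systems, justifies both halves. No initial exciting policy is needed, the model-task Hessian may be singular, and the burn-in and the $T^{-3/2}$ remainder keep their polynomial form. We also make explicit a smoothness condition on input costs that the original proof needs, and show that it cannot be dropped.
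\end{abstract}

\section{Introduction}

A standard way to control an unknown system is to experiment on it, fit a model, and use the controller that is best for the model. The quality of this controller depends on which experiments were run. \citet{wsj} determined the best achievable rate for systems of the form
\begin{align}\label{eq:system}
x_{h+1}=\Ast\phi(x_h,u_h)+w_h,\qquad w_h\sim\cN(0,\sigma^2I),
\end{align}
with state $x_h\in\R^{d_x}$, input $u_h$, known features $\phi(x,u)\in\R^d$, independent noise, and unknown $\Ast\in\R^{d_x\times d}$. Most of their proof deals with a circularity: planning a good experiment takes a model, and learning a model takes a good experiment. We break the circle by answering two questions.

\paragraph{\textit{Can an inaccurate model be used to plan exploration?}}
It can. A least-squares model mispredicts the behavior of a policy only to the extent that the policy visits poorly explored features. As a result, the model predicts \emph{how much} a policy will visit such features up to a multiplicative factor, starting from the first episode. Greedy planning in the model therefore identifies $\Ast$ at the rate $T^{-1/2}$.

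\paragraph{\textit{Must the optimal design be learned on the true system?}}
It need not be. Once $\Ast$ is roughly known, the model predicts every well-conditioned covariance up to a constant factor. The design problem can then be solved once, offline.

\medskip\noindent These answers lead to the following contributions.
\begin{enumerate}
\item We prove the guarantee of \citet[Theorem 1]{wsj} for a two-phase algorithm that follows the same protocol and needs no further knowledge of the system (Theorem~\ref{thm:main}). The only outside tools are the inequalities of Hoeffding and Ville and the chain rule for relative entropy.
\item We reduce the exploration argument to one covariance comparison (Lemma~\ref{lem:compare}). It takes the place of the regret analysis, the Frank--Wolfe analysis and the policy replay argument.
\item We show that the original statement, read literally, lacks a hypothesis on how the cost depends on the input (Remark~\ref{rem:cost} and Appendix~\ref{app:cost}).
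\end{enumerate}

\subsection{Motivating Example}\label{sec:example}

Take the scalar system $x_{h+1}=a_1\phi_1(x_h,u_h)+a_2\phi_2(x_h)+w_h$, where $\phi_2$ vanishes outside a remote region $R$. Suppose our model has the right value of $a_1$ and an arbitrary value of $a_2$. Run any policy on the model and on the system with the same noise. The two trajectories agree up to their first visit to $R$, so the probability of reaching $R$ is the same in both. The model knows nothing about $a_2$, yet it tells us exactly how to reach the place where $a_2$ can be measured. Lemma~\ref{lem:compare} is a quantitative form of this observation.

\section{Related Work}

\paragraph{Task-driven exploration.}
The model-task Hessian, the quadratic expansion of the excess cost, and plug-in design for this objective were developed for linear systems by \citet{wsimj}. \citet{wsj} extended the theory to \eqref{eq:system} and proved a matching lower bound under further regularity conditions. The closest work to ours is \citet{lee}, which allows nonlinear parameterizations. That paper fits a coarse model, solves a design problem in it, and mixes the solution with an initial policy. Our second phase follows this plan. However, \citet{lee} assume that the learner is \emph{given} a policy that identifies the system, which removes the main difficulty in \citet{wsj}. Their bound also uses a regularized Hessian $\cH+\nu I$, with a burn-in polynomial in $1/(\lambda_{\min}(\cH)+\nu)$. A dimension-free logarithmic factor like ours already appears in their bound.

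\paragraph{Exploration by maximizing uncertainty.}
The greedy rule in our first phase is not new. \citet{mania} plan toward uncertain features in an estimate of \eqref{eq:system}, and observe that a failed plan is itself informative. They assume a warm start, bounded noise and a tracking condition. In tabular problems, \citet{menard} plan with $1/n$ bonuses in the empirical model and relate these bonuses to the relative entropy between trajectory laws. Our rule is the analogue of theirs for linear features. For Gaussian process dynamics, \citet{opax} analyze optimistic uncertainty maximization, and \citet{sombrl} use the uncertainty to compare the mean model with the true system. Our contribution is a short analysis of such a rule that supplies exactly what plug-in design was missing.

\paragraph{Change of measure and martingale regression.}
Gaussian change of measure underlies the analysis of \eqref{eq:system} by \citet{kakade}. Lemma~\ref{lem:compare} is a matrix form of the multiplicative Hellinger inequality used by \citet{foster}. The method of mixtures and the determinant potential are as in \citet{abbasi}, and the Gaussian averaging we use for quadratic forms is as in \citet{hsu}. Our smoothness argument differentiates the trajectory density, following \citet{wsj}. We prove each of these in the form we need.

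\section{Preliminaries}

\paragraph{Notation.}
For $X,Y\in\R^{d_x\times d}$ and $G\succeq0$, write $\langle X,Y\rangle=\tr(XY^\top)$ and $\|X\|_G^2=\tr(XGX^\top)$. For a vector $v$, write $\|v\|_M^2=v^\top Mv$. The map $\vc$ stacks rows, so $\|X\|_G=\|\vc X\|_{I\otimes G}$. We let $\cB(r)$ be the open Frobenius ball of radius $r$ around $\Ast$. Derivatives are measured in operator norm.

\paragraph{Setting.}
Episodes have length $H$ and begin at a fixed state $x_1$, and $\|\Ast\|_\op\le B_A$. In each of $T$ episodes the learner plays a policy from a known class $\Piexp$. These policies may be randomized and history dependent. The learner then returns a controller from a class $\Pi^\star=\{\pi^\theta:\theta\in\R^{d_\theta}\}$. Controllers are deterministic, so we write their inputs as functions of the states, $u_h=\pi_h^\theta(x_{1:h})$. For known costs $\cost_h\ge0$, the loss of $\pi$ on the system with parameter $A$ is
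\[
\cJ(\pi;A)=\E_{A,\pi}\Big[\sum_{h=1}^H\cost_h(x_h,u_h)\Big].
\]
The certainty equivalent controller is $\pist(A)=\pi^{\thst(A)}$, where $\thst(A)$ minimizes $\theta\mapsto\cJ(\pi^\theta;A)$. More generally, $\thst$ may be any known map satisfying Assumption~\ref{asm:ce} below. The \emph{model-task Hessian} is
\[
\cH(A)=\nabla^2_{A'}\cJ(\pist(A');A)\big|_{A'=A},\qquad \Hst=\cH(\Ast).
\]

\paragraph{System Notation.}
The Gram matrix of an episode is $\psi=\sum_{h=1}^H\phi(x_h,u_h)\phi(x_h,u_h)^\top$. A \emph{mixture} $\omega$ is a distribution on $\Piexp$, and playing $\omega$ means drawing a fresh policy from it in each episode. Set
\[
\Lambda_{A,\pi}=\E_{A,\pi}[\psi],\qquad \Lambda_{A,\omega}=\E_{\pi\sim\omega}[\Lambda_{A,\pi}],\qquad \Lambda_\omega=\Lambda_{\Ast,\omega}.
\]
For $M\succeq0$, define the design objective and the optimal design value by
\[
\Phi_M(\Lambda)=\tr\big(M(I_{d_x}\otimes\Lambda)^{-1}\big),\qquad \Phi^\star=\inf_\omega\Phi_{\Hst}(\Lambda_\omega),
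\]
with $\Phi_M=\infty$ on singular matrices. Note that $\Lambda\succeq\Lambda'/c$ implies $\Phi_M(\Lambda)\le c\,\Phi_M(\Lambda')$.

\subsection{Regularity Assumptions}

Exploration and estimation use only the first two assumptions.

\begin{asm}[Bounded Features]\label{asm:bounded}
$\|\phi(x,u)\|_2\le B_\phi$ everywhere. Hence $\tr\,\psi\le D:=HB_\phi^2$.
\end{asm}

\begin{asm}[Feature Excitation]\label{asm:excite}
Some mixture $\omega^\circ$ has $\Lambda_{\omega^\circ}\succeq\lambda I$ with $\lambda>0$. The learner knows neither $\omega^\circ$ nor $\lambda$.
\end{asm}

\noindent The other three serve to expand the excess cost to second order.

\begin{asm}[Smooth Features and Controllers]\label{asm:smooth}
The maps $u\mapsto\phi(x,u)$ and $\theta\mapsto\pi^\theta_h(x_{1:h})$ are $C^3$. Their derivatives of orders $1,2,3$ are uniformly bounded by $L_\phi$ and $L_\theta$, respectively.
\end{asm}

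\begin{asm}[Regular Cost]\label{asm:cost}
Each $\cost_h$ is $C^3$ in $u$. For all $A\in\cB(r_\cost)$, $\pi\in\Pi^\star$ and $0\le i\le3$,
\[
\E_{A,\pi}\Big[\Big(\sum_{h=1}^H\|\nabla_u^i\cost_h(x_h,u_h)\|\Big)^2\Big]\le L_\cost.
\]
\end{asm}

\begin{asm}[Smooth Certainty Equivalence]\label{asm:ce}
On $\cB(r_\theta)$, the map $\thst$ has derivatives of orders $1,2,3$ bounded by $L_{\pist}$. Moreover, $\nabla_\theta\cJ(\pi^\theta;\Ast)$ vanishes at $\thst(\Ast)$, and $\Hst\succeq0$.
\end{asm}

The last two conditions are automatic when $\thst(\Ast)$ is a global or local minimizer. The main text of \citet{wsj} assumes a unique, nondegenerate minimizer. This serves to produce the constants $r_\theta$ and $L_{\pist}$, in terms of which their theorem is stated. The full version of their result (their Theorem 4) starts from these constants, as we do.

\begin{remark}[Input Costs]\label{rem:cost}
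\citet{wsj} list only the case $i=0$ of Assumption~\ref{asm:cost}. The proof of their Lemma D.1 differentiates $\cJ$ in $\theta$ while holding the cost of a trajectory fixed. This is valid for costs that depend only on the states, and for those the cases $i\ge1$ are trivial. For costs that depend on the input some further condition is unavoidable: Appendix~\ref{app:cost} shows that with $i=0$ alone, no algorithm meets the stated bound. \citet{lee} likewise assume bounded input derivatives. We use Assumptions~\ref{asm:smooth} and~\ref{asm:cost} only to show that $\cJ$ has bounded, Lipschitz first and second derivatives. Our theorem therefore also holds in any other case where the conclusion of that Lemma D.1 is true.
\end{remark}

Throughout, $\delta\in(0,1)$ and $n=\lfloor T/2\rfloor$. The symbol $\Cp$ denotes a quantity, possibly different at each occurrence, of the form
\[
\mathrm{poly}\big(d,d_x,H,B_A,B_\phi,L_\phi,L_\theta,L_\cost,L_{\pist},\sigma,\sigma^{-1},\lambda^{-1},\log\tfrac T\delta\big).
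\]

\section{Optimal Exploration in Two Phases}

Two standard facts explain why $\Phi_{\Hst}$ is the right objective. The first converts excess cost into estimation error, and is proved in Appendix~\ref{app:smooth}.

\begin{proposition}\label{prop:taylor}
Let Assumptions~\ref{asm:bounded} and \ref{asm:smooth}--\ref{asm:ce} hold, and set $r=\min\{1,r_\cost,r_\theta\}$. Then $\|\Hst\|_\op\le\Cp$, and for all $A\in\cB(r)$,
\begin{align*}
\|\cH(A)-\Hst\|_\fro&\le\Cp\|A-\Ast\|_\fro,\\
\cJ(\pist(A);\Ast)-\cJ(\pist(\Ast);\Ast)&\le\tfrac12\|\vc(A-\Ast)\|_{\Hst}^2+\Cp\|A-\Ast\|_\fro^3.
\end{align*}
\end{proposition}

\noindent The second bounds the estimation error under a fixed mixture, and is proved in Appendix~\ref{app:tools}.

\begin{proposition}\label{prop:ls}
Let Assumption~\ref{asm:bounded} hold. Fix $M\succeq0$ and a mixture $\omega$ with $\Lambda_\omega\succeq\frac\lambda{40}I$, and let $\Ahat$ be the least-squares estimate from $n$ episodes of $\omega$. If $T\ge\Cp$, then with probability at least $1-3\delta/5$,
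\[
\|\Ahat-\Ast\|_\fro\le\frac{\Cp}{\sqrt T},\qquad
\|\vc(\Ahat-\Ast)\|_M^2\le\frac{8\sigma^2}{n}\,\Phi_M(\Lambda_\omega)\log\frac8\delta+\frac{\Cp\|M\|_\op}{T^{3/2}}.
\]
\end{proposition}

\subsection{Algorithm and Upper Bound}

It remains to find a mixture with $\Phi_{\Hst}(\Lambda_\omega)$ of order $\Phi^\star$, which Algorithm~\ref{alg:main} does. We write $\phi_h^t=\phi(x_h^t,u_h^t)$ for the features of episode $t$, and $\psi_t$ for its Gram matrix.

\begin{algorithm}[h]
\caption{Greedy Identification Followed by Plug-In Design}\label{alg:main}
\begin{algorithmic}[1]
\State $n\gets\lfloor T/2\rfloor$, \ $V_0\gets DI$, \ $\Ahat_0\gets0$
\For{$t=0,\dots,n-1$}\Comment{Phase 1}
\State Play a policy $\pi_{t+1}\in\Piexp$ that maximizes $\tr(V_t^{-1}\Lambda_{\Ahat_t,\pi})$ within a factor of $2$
\State $V_{t+1}\gets V_t+\psi_{t+1}$, \ $\Ahat_{t+1}\gets\big(\sum_{s\le t+1}\sum_hx^s_{h+1}(\phi_h^s)^\top\big)V_{t+1}^{-1}$
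\EndFor
\State $\Abar\gets\Ahat_n$, \ $\Hbar\gets$ positive semidefinite part of $\cH(\Abar)$\Comment{Phase 2}
\State Choose a mixture $\omega_0$ that maximizes $\lambda_{\min}(\Lambda_{\Abar,\omega})$ within a factor of $2$
\State Choose a mixture $\omega_1$ that minimizes $\Phi_{\Hbar}(\Lambda_{\Abar,\omega})$ within a factor of $2$
\State Play $\omhat=\frac12(\omega_0+\omega_1)$ for $n$ episodes, and fit $\Ahat$ to these episodes by least squares
\State \textbf{return} $\widehat\pi_T=\pist(\Ahat)$
\end{algorithmic}
\end{algorithm}

The factors of $2$ spare us from assuming that optima are attained. As usual, selections are taken to be measurable. If a step is undefined, the algorithm makes an arbitrary admissible choice; this does not occur on the events used in the proof.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} uses at most $T$ episodes and plays only policies in $\Piexp$. Let Assumptions~\ref{asm:bounded}--\ref{asm:ce} hold and let $T\ge\Cp\max\{1,r_\cost^{-2},r_\theta^{-2}\}$. Then with probability at least $1-\delta$,
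\[
\cJ(\widehat\pi_T;\Ast)-\cJ(\pist(\Ast);\Ast)\le\frac{384\,\sigma^2}{T}\cdot\Phi^\star\cdot\log\frac8\delta+\frac{\Cp}{T^{3/2}}.
\]
\end{theorem}

\begin{remark}[Comparison to \citet{wsj}]
Since $\log(8/\delta)\le2\log(6d_xd/\delta)$, Theorem~\ref{thm:main} gives the bound of their Theorem 1, with the same form of burn-in and the same arguments in $\Cp$. What we reprove is that this bound is achievable. We do not analyze their algorithm, and we do not recover their lower bound or their experiment design reduction for arbitrary dynamics. Unlike their algorithm, ours takes neither $\delta$ nor $B_A$ as input.
\end{remark}

\begin{remark}[Computation]
Neither algorithm is efficient in general. Theirs calls an oracle that optimizes jointly over policies and over a confidence set of models. In Algorithm~\ref{alg:main}, every planning and design problem is posed in a single known model.
\end{remark}

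\section{Experiment Design in the Estimated System}\label{sec:design}

Both phases plan in an estimated system and act on the true one. The next inequality connects the two. It requires no closeness between $A$ and $A'$, and it measures their difference only on the features that are visited, as in Section~\ref{sec:example}. The three results of this section are proved in Appendix~\ref{app:design}.

\begin{lemma}[Covariance Comparison]\label{lem:compare}
Under Assumption~\ref{asm:bounded}, for all $A,A'$ and every mixture $\omega$,
\[
\Lambda_{A',\omega}\preceq2\Lambda_{A,\omega}+\frac{D}{\sigma^2}\,\|A-A'\|^2_{\Lambda_{A,\omega}}\cdot I.
\]
\end{lemma}

In Phase 1, the error term is bounded by a multiple of the very quantity that the greedy rule maximizes. So the rule is approximately greedy on the true system too, which gives the following rate.

\begin{theorem}\label{thm:id}
Let Assumptions~\ref{asm:bounded} and~\ref{asm:excite} hold, let $n\ge1$, and put
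\[
\ell=d_xd\log(n+1)+\log(5/\delta),\qquad\beta=4\sigma^2\ell+2d_xDB_A^2,\qquad\kappa=2+d\beta/\sigma^2.
\]
With probability at least $1-2\delta/5$, Phase 1 ends with $\|\Abar-\Ast\|_\fro^2\le4\beta\kappa^2\ell/(n\lambda)$.
\end{theorem}

\subsection{From Theorem~\ref{thm:id} to Theorem~\ref{thm:main}}

After Phase 1, the error term in Lemma~\ref{lem:compare} is a small fraction of $\lambda I$ for every mixture. Mixing in a well-conditioned design absorbs it.

\begin{lemma}[Plug-In Design]\label{lem:design}
Let Assumptions~\ref{asm:bounded} and~\ref{asm:excite} hold, let $\Hst,\Hbar\succeq0$, and suppose that $D^2\|\Abar-\Ast\|_\fro^2\le\sigma^2\lambda/20$. Then
\[
\Lambda_{\omhat}\succeq\frac\lambda{40}I\qquad\text{and}\qquad\Phi_{\Hst}(\Lambda_{\omhat})\le32\,\Phi^\star+\frac{360\,d_xd}{\lambda}\|\Hbar-\Hst\|_\op.
\]
\end{lemma}

\noindent Appendix~\ref{app:main} obtains Theorem~\ref{thm:main} by inserting this into Propositions~\ref{prop:ls} and~\ref{prop:taylor}.

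\appendix

\section{Technical Tools}\label{app:tools}

We use two classical inequalities. By Hoeffding's, the average of $n$ independent variables in $[-D,D]$ is more than $s$ from its mean with probability at most $2e^{-ns^2/(2D^2)}$. By Ville's, a nonnegative martingale started at $1$ ever exceeds $a$ with probability at most $1/a$.

For any adaptively collected episodes, let $G_t=\sum_{s\le t}\psi_s$ and $S_t=\sum_{s\le t}\sum_hw_h^s(\phi_h^s)^\top$. For each fixed $Q\in\R^{d_x\times d}$,
\begin{align}\label{eq:mart}
\exp\big(\langle Q,S_t\rangle-\tfrac{\sigma^2}2\|Q\|_{G_t}^2\big)\quad\text{is a martingale started at }1.
\end{align}
Indeed, each transition multiplies it by $\exp(w^\top Q\phi-\frac{\sigma^2}2\|Q\phi\|_2^2)$, which has conditional mean one.

\begin{proof}[Proof of Proposition~\ref{prop:ls}]
Write $\Lambda=\Lambda_\omega$, $G=G_n$ and $S=S_n$. Let $\cE$ be the event $\|G-n\Lambda\|_\op\le n\epsilon$, where $\epsilon=dD\sqrt{2\log(10d^2/\delta)/n}$. Hoeffding's inequality for each entry gives $\Pr[\cE]\ge1-\delta/5$. For $T\ge\Cp$ we have $\epsilon\le\lambda/80$, so on $\cE$,
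\[
\tfrac{n\lambda}{80}I\preceq G\preceq2n\Lambda.
\]
We compare the error $\Delta=\Ahat-\Ast=SG^{-1}$ with its linearization $Z=S(n\Lambda)^{-1}$.

\emph{The linear term.} Taking $Q=U(n\Lambda)^{-1}$ in \eqref{eq:mart} and using $G\preceq2n\Lambda$ gives, for every $U$,
\begin{align}\label{eq:subg}
\E\big[1_\cE\,e^{\langle U,Z\rangle}\big]\le\exp\big(\tfrac{\sigma^2}n\|U\|^2_{\Lambda^{-1}}\big).
\end{align}
We may assume $M\neq0$. Write $M=\sum_i\vc(U_i)\vc(U_i)^\top$ with $U_i\ne0$, and set
\[
v_i=\tfrac{\sigma^2}n\|U_i\|_{\Lambda^{-1}}^2,\qquad v=\textstyle\sum_iv_i=\tfrac{\sigma^2}n\Phi_M(\Lambda).
\]
Put $U=gU_i/(2\sqrt{v_i})$ in \eqref{eq:subg} and average over $g\sim\cN(0,1)$. This gives
\[
\E\big[1_\cE\exp\big(\langle U_i,Z\rangle^2/(8v_i)\big)\big]\le\E\, e^{g^2/4}=\sqrt2.
\]
Since $\|\vc Z\|_M^2=\sum_i\langle U_i,Z\rangle^2$, convexity with weights $v_i/v$ yields $\E[1_\cE\exp(\|\vc Z\|_M^2/(8v))]\le\sqrt2$. The same holds with $I$ in place of $M$. Apply Markov's inequality to both, and note that $\sqrt2/8<1/5$. With probability at least $1-3\delta/5$, the event $\cE$ holds and
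\[
\|\vc Z\|_M^2\le\tfrac{8\sigma^2}n\Phi_M(\Lambda)\log\tfrac8\delta,\qquad\|Z\|_\fro^2\le\tfrac{8\sigma^2}n\Phi_I(\Lambda)\log\tfrac8\delta\le\Cp/T.
\]

\emph{The remainder.} We have $\Delta-Z=Z(n\Lambda-G)G^{-1}$, so $\|\Delta-Z\|_\fro\le(80\epsilon/\lambda)\|Z\|_\fro\le\Cp/T$. Hence $\|\Delta\|_\fro\le\Cp/\sqrt T$, and
\[
\|\vc\Delta\|_M^2-\|\vc Z\|_M^2\le\|M\|_\op\|\Delta-Z\|_\fro\|\Delta+Z\|_\fro\le\Cp\|M\|_\op T^{-3/2}.\qedhere
\]
\end{proof}

\section{Proof of Main Result}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm plays $2n\le T$ episodes, each with a policy in $\Piexp$. For $T\ge2$ we have $n\ge T/3$.

By Theorem~\ref{thm:id}, with probability at least $1-2\delta/5$ we have $\|\Abar-\Ast\|_\fro\le\Cp/\sqrt T$. Condition on such an outcome of Phase 1. By the lower bound on $T$, we have $\Abar\in\cB(r)$ and the hypothesis of Lemma~\ref{lem:design} holds. The matrix $\Hbar$ is the Frobenius projection of $\cH(\Abar)$ onto the positive semidefinite cone, which is convex and contains $\Hst$. So by Proposition~\ref{prop:taylor},
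\[
\|\Hbar-\Hst\|_\op\le\|\cH(\Abar)-\Hst\|_\fro\le\Cp/\sqrt T.
\]
Lemma~\ref{lem:design} now gives $\Lambda_{\omhat}\succeq\frac\lambda{40}I$ and $\Phi_{\Hst}(\Lambda_{\omhat})\le32\Phi^\star+\Cp/\sqrt T$.

Given Phase 1, the mixture $\omhat$ is fixed. Thus Proposition~\ref{prop:ls} applies to Phase 2 with $M=\Hst$, and fails with probability at most $3\delta/5$. When it succeeds, $\Ahat\in\cB(r)$ by the lower bound on $T$, and Proposition~\ref{prop:taylor} bounds the excess cost by
\[
\frac{4\sigma^2}n\Big(32\Phi^\star+\frac{\Cp}{\sqrt T}\Big)\log\frac8\delta+\frac{\Cp}{T^{3/2}}\le\frac{384\,\sigma^2}T\,\Phi^\star\log\frac8\delta+\frac{\Cp}{T^{3/2}}.\qedhere
\]
\end{proof}

\section{Experiment Design in the Estimated System}\label{app:design}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Both sides are linear in $\omega$, so it suffices to treat one policy $\pi$. Let $p$ and $p'$ be the densities of an episode under $A$ and $A'$, with respect to a common measure. The two laws choose inputs by the same rule and differ only in the means of their Gaussian transitions. By $1-y\le-\log y$ and the chain rule for relative entropy,
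\[
\int(\sqrt{p'}-\sqrt p)^2=2\int p\Big(1-\sqrt{p'/p}\Big)\le\int p\log\frac p{p'}
=\E_{A,\pi}\sum_{h=1}^H\frac{\|(A-A')\phi(x_h,u_h)\|_2^2}{2\sigma^2}=\frac{\|A-A'\|^2_{\Lambda_{A,\pi}}}{2\sigma^2}.
\]
Now multiply the pointwise inequality $p'\le2p+2(\sqrt{p'}-\sqrt p)^2$ by $\psi\succeq0$ and integrate, using $\psi\preceq DI$ in the last term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Let $U_t(A,\omega)=\tr(V_t^{-1}\Lambda_{A,\omega})$, and let $g_t=U_t(\Ast,\pi_{t+1})$ be the true value of the greedy policy. For $t\le n$ we have $DI\preceq V_t\preceq(n+1)DI$, so $\det V_t/\det V_0\le(n+1)^d$.

\emph{Step 1: the model is accurate on explored features.}
Average \eqref{eq:mart} over $Q$ with independent $\cN(0,1/(\sigma^2D))$ entries. Since $V_t=DI+G_t$, completing the square gives the martingale
\[
(\det V_0/\det V_t)^{d_x/2}\exp\big(\|S_t\|^2_{V_t^{-1}}/(2\sigma^2)\big).
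\]
By Ville's inequality, with probability at least $1-\delta/5$ we have $\|S_t\|_{V_t^{-1}}^2\le2\sigma^2\ell$ for all $t\le n$. As $\Ahat_t-\Ast=(S_t-D\Ast)V_t^{-1}$, it follows that
\begin{align}\label{eq:conf}
\|\Ahat_t-\Ast\|_{V_t}^2\le2\|S_t\|^2_{V_t^{-1}}+2D\|\Ast\|_\fro^2\le\beta\qquad\text{for all }t\le n.
\end{align}

\emph{Step 2: the total uncertainty encountered is logarithmic.}
Let $f_t=\tr(V_t^{-1}\psi_{t+1})\in[0,1]$, and let $\E_t$ denote expectation given the first $t$ episodes, so that $\E_tf_t=g_t$. Since $\det(I+X)\ge1+\tr X$ for $X\succeq0$,
\[
\E_t\Big[\frac{\det V_t}{\det V_{t+1}}\Big]\le\E_t\Big[\frac1{1+f_t}\Big]\le1-\frac{g_t}2\le e^{-g_t/2}.
\]
Iterating, $\exp(\frac12\sum_{t<n}g_t)\det V_0/\det V_n$ has mean at most one. By Markov's inequality, with probability at least $1-\delta/5$,
\begin{align}\label{eq:pot}
\textstyle\sum_{t<n}g_t\le2\ell.
\end{align}

\emph{Step 3: greedy in the model is nearly greedy in the system.}
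Assume \eqref{eq:conf} and \eqref{eq:pot}. Every $\Lambda\succeq0$ satisfies $\Lambda\preceq\tr(V_t^{-1}\Lambda)V_t$, so \eqref{eq:conf} implies
\begin{align}\label{eq:self}
\|\Ahat_t-\Ast\|_\Lambda^2\le\beta\,\tr(V_t^{-1}\Lambda).
\end{align}
Let $(A,A')$ be either $(\Ast,\Ahat_t)$ or $(\Ahat_t,\Ast)$. Take the trace of Lemma~\ref{lem:compare} against $V_t^{-1}$, and use \eqref{eq:self} and $D\,\tr(V_t^{-1})\le d$. For every $\omega$ this gives
\[
U_t(A',\omega)\le2U_t(A,\omega)+\frac{d\beta}{\sigma^2}U_t(A,\omega)=\kappa\,U_t(A,\omega).
\]
We apply this once in each direction, with the greedy choice of $\pi_{t+1}$ in between. For $t<n$,
\[
\lambda\,\tr(V_n^{-1})\le\lambda\,\tr(V_t^{-1})\le U_t(\Ast,\omega^\circ)\le\kappa\,U_t(\Ahat_t,\omega^\circ)\le2\kappa\,U_t(\Ahat_t,\pi_{t+1})\le2\kappa^2g_t.
\]
Summing over $t$ and using \eqref{eq:pot} gives $\tr(V_n^{-1})\le4\kappa^2\ell/(n\lambda)$. The theorem follows from \eqref{eq:self} with $t=n$ and $\Lambda=I$.
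\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Write $\Lbar_\omega=\Lambda_{\Abar,\omega}$. All covariances are at most $DI$, so Lemma~\ref{lem:compare} and the hypothesis give, for every $\omega$,
\begin{align}\label{eq:twoway}
\Lbar_\omega\succeq\tfrac12\Lambda_\omega-\tfrac\lambda{40}I,\qquad\Lambda_\omega\succeq\tfrac12\Lbar_\omega-\tfrac\lambda{40}I.
\end{align}
In particular $\Lbar_{\omega^\circ}\succeq\frac{2\lambda}5I$, and hence $\Lbar_{\omega_0}\succeq\frac\lambda5I$. Fix any $\omega$ and let $\omega'=\frac12(\omega+\omega^\circ)$. Applying \eqref{eq:twoway} to $\omhat$ and to $\omega'$ gives
\[
\Lambda_{\omhat}\succeq\tfrac14\Lbar_{\omega_1}+\tfrac\lambda{40}I,\qquad\Lbar_{\omega'}\succeq\tfrac14\Lambda_\omega+\tfrac\lambda{40}I.
\]
This proves the first claim. On matrices $\Lambda\succeq\frac\lambda{40}I$, the objectives $\Phi_{\Hbar}$ and $\Phi_{\Hst}$ differ by at most $\epsilon=40d_xd\|\Hbar-\Hst\|_\op/\lambda$. Therefore
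\begin{align*}
\Phi_{\Hst}(\Lambda_{\omhat})\le\Phi_{\Hbar}(\Lambda_{\omhat})+\epsilon
&\le4\Phi_{\Hbar}(\Lbar_{\omega_1})+\epsilon
\le8\Phi_{\Hbar}(\Lbar_{\omega'})+\epsilon\\
&\le8\Phi_{\Hst}(\Lbar_{\omega'})+9\epsilon
\le32\Phi_{\Hst}(\Lambda_\omega)+9\epsilon,
\end{align*}
where the third inequality is the choice of $\omega_1$. Take the infimum over $\omega$.
\end{proof}

\section{Smoothness of the Controller Loss}\label{app:smooth}

\begin{proof}[Proof of Proposition~\ref{prop:taylor}]
Let $z=(\theta,A)$ range over the convex set $\R^{d_\theta}\times\cB(r)$. For a state sequence $\tau=(x_2,\dots,x_{H+1})$, put $u_h=\pi_h^\theta(x_{1:h})$ and
\[
c=\sum_h\cost_h(x_h,u_h),\qquad\xi=\sigma^{-1}\big(x_{h+1}-A\phi(x_h,u_h)\big)_{h\le H},\qquad p=(2\pi\sigma^2)^{-Hd_x/2}e^{-\|\xi\|_2^2/2}.
\]
Then $p$ is the density of $\tau$, the vector $\xi$ is standard Gaussian under $p$, and $\cJ(\pi^\theta;A)=\int cp\,\mathrm d\tau$.

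For fixed $\tau$, the $z$-derivatives of $\xi$ of orders $1,2,3$ are bounded by $\Cp$, by Assumptions~\ref{asm:bounded} and~\ref{asm:smooth} and $\|A\|_\op\le B_A+1$. The chain and product rules then give, for $0\le k\le3$,
\[
\|\nabla_z^k(cp)\|\le\Cp\Big(\sum_{i=0}^3\sum_h\|\nabla_u^i\cost_h(x_h,u_h)\|\Big)(1+\|\xi\|_2)^3\,p.
\]
By Cauchy--Schwarz and Assumption~\ref{asm:cost}, the right side has integral at most $\Cp$, uniformly in $z$. So $J_k(z)=\int\nabla_z^k(cp)\,\mathrm d\tau$ is bounded by $\Cp$, and Fubini's theorem gives
\[
J_k(z+v)-J_k(z)=\int_0^1J_{k+1}(z+sv)[v]\,\mathrm ds,\qquad k\le2.
\]
Thus $J_0,J_1,J_2$ are $\Cp$-Lipschitz. The same identity then shows that $J_1$ and $J_2$ are the gradient and Hessian of $J_0=\cJ$.

By the chain rule and Assumption~\ref{asm:ce}, the matrix $K(A,A')=\nabla_A^2\cJ(\pist(A);A')$ is a sum of products of bounded Lipschitz maps. It is therefore bounded by $\Cp$ and $\Cp$-Lipschitz on $\cB(r)\times\cB(r)$. Since $\cH(A)=K(A,A)$, the two claims about $\cH$ follow. Finally, $A\mapsto\cJ(\pist(A);\Ast)$ has zero gradient at $\Ast$ and the Lipschitz Hessian $K(\cdot,\Ast)$. Taylor's theorem gives the last claim.
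\end{proof}

\section{A Lower Bound for Irregular Input Costs}\label{app:cost}

This section justifies Remark~\ref{rem:cost} and is not used in the proof of Theorem~\ref{thm:main}.

Take a scalar system with $H=2$, $\phi\equiv1$ and $\sigma=1$, so that $x_{h+1}=a+w_h$. Use the constant controllers $\pi^\theta\equiv\theta$. With $\eta=T^{-3/4}$ and $g(u)=\sqrt{u^2+\eta^2}$, let $\cost_1=0$ and
\[
\cost_2(x,u)=g(x)-g(u)-g'(u)(x-u)=g(x)-\frac{xu+\eta^2}{g(u)}\in[0,\,2|x|+1].
\]
Since $\cost_2(x,u)-g(x)$ is affine in $x$, we have $\cJ(\pi^\theta;a)-\cJ(\pi^a;a)=\cost_2(a,\theta)$. As $g$ is strictly convex, the unique minimizer is $\thst(a)=a$, and $\cH(a)=g''(a)=\eta^2/g(a)^3$.

Now let $a=\pm T^{-1/2}$, so that $\cH(a)\in[2^{-3/2},1]$. The minimizer is nondegenerate. All our assumptions hold with absolute constants and $r_\cost=r_\theta=1$, except for the cases $i\ge1$ of Assumption~\ref{asm:cost}. If those cases could be dropped, the bound with $\delta=1/20$ would give excess cost $O(1/T)$ for both signs of $a$.

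However, the learner observes only $2T$ independent $\cN(a,1)$ variables. By the Neyman--Pearson lemma, for one of the two signs its output satisfies $a\theta\le0$ with probability at least $\Pr[\cN(0,1)>\sqrt2]>1/20$. On that event the excess cost is at least $|a|-\eta=T^{-1/2}-T^{-3/4}$, which contradicts the bound for large $T$.

\end{document}
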